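# When can normalized importance sampling be dominated?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether some estimator has a lower mean square error than *Normalized Importance Sampling* (NIS) whatever the reward distributions are. The answer depends on the set of possible rewards, and we give it for every finite set and every interval. For rewards in $\{0,\dots,m\}$ and at least six samples, NIS is admissible if and only if the importance weights are proportional to divisors of a single integer $d\le m$. When this fails, NIS is dominated by an estimator that is asymptotically as accurate as the *Empirical Average*. For rewards in an interval, NIS is admissible for all positive weights and all sample sizes. In particular, if two weights have an irrational ratio, NIS is admissible on $[0,1]$ but dominated on each of its finite subsets with two or more points. The classification extends to data logged by multiple policies.

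## 1 Introduction

Off-policy evaluation estimates the expected reward of a target policy from actions chosen by another policy. Three standard estimators are *Basic Importance Sampling* (BIS), *Normalized Importance Sampling* (NIS) and the *Empirical Average* (EA). Nedelec, Le Roux and Perchet [1] compared them by splitting the variance into a part $V_{\rm int}$ due to the rewards and a part $V_{\rm path}$ due to the sampled actions. They associated BIS with very noisy rewards and EA with deterministic rewards, and they described NIS as an interpolation between the two.

This leaves NIS without a regime of its own. Does it have one, or is there a better compromise that beats it everywhere? Such uniform improvements do occur: with multiple policies, *Fused Importance Sampling* (FIS) dominates BIS [1, 2].

Asymptotic results suggest that NIS can be beaten. Estimating the propensities, as EA does, gives an efficient estimator [3]. Several control variate estimators never have a larger asymptotic variance than NIS [4, 5]. Most recently, Jeunen and Gupta [6] showed that the optimal additive baseline has a Mean Square Error (MSE) no larger than that of NIS, up to a term $O(N^{-2})$. These statements leave the sign of the difference open when the leading terms tie. Minimax analyses [7, 8] compare only worst cases.

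Exact domination is the subject of admissibility theory. Classical results cover the Horvitz–Thompson estimator [9] and unweighted empirical estimators [10, 11]. The usual nonparametric proof treats each finite set of observable values by a stepwise Bayes argument [12, 13]. We will see that this route is closed for NIS with general weights.

In Section 2, we identify the regime of NIS and show that, on a finite set of rewards, NIS is admissible exactly when this regime spans the whole set. We then turn the criterion into a divisibility condition for rating scales, and prove that NIS is always admissible on an interval. Section 3 treats multiple policies.

We end with some notation. The set of actions $\mathcal T$ is finite, and the known policies $\pi$ and $\pi_{\rm test}$ give every action a positive probability. Rewards lie in a known set $R\subset\mathbb R$ with at least two points. An *environment* on $R$ is a family $\nu=(\nu_\tau)$ of distributions on $R$, with means $\bar r(\tau)$ and finite variances $V_r(\tau)$. We observe $D=(o_1,\dots,o_N)$, where the $o_i=(\tau_i,r_i)$ are independent, $\tau_i\sim\pi$ and $r_i\sim\nu_{\tau_i}$. We estimate
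$$J=\sum_\tau \pi_{\rm test}(\tau)\bar r(\tau).$$
An estimator is any measurable function of $D$, possibly biased or nonlinear. It *dominates* another if its MSE is no larger in every environment on $R$ and smaller in at least one. An estimator is *admissible on $R$* if none dominates it.

## 2 Data logged by a single policy

Write $w(\tau)=\pi_{\rm test}(\tau)/\pi(\tau)$, $w_i=w(\tau_i)$ and $W=\sum_i w_i$. The estimators are
$$\widehat J_{\rm BIS}=\frac1N\sum_i w_ir_i,\qquad \widehat J_{\rm NIS}=\frac1W\sum_i w_ir_i,\qquad \widehat J_{\rm EA}=\sum_\tau\pi_{\rm test}(\tau)\hat r(\tau),$$
where $\hat r(\tau)$ is the average reward of $\tau$, or $0$ if $\tau$ was not sampled. We abbreviate $\widehat J_{\rm NIS}$ to $\delta$. Any competitor can be written $\delta+g$, and
$$\mathrm{MSE}(\delta+g)-\mathrm{MSE}(\delta)=\mathbb E\big[2g\,(\delta-J)+g^2\big].\tag{1}$$

### 2.1 The regime of NIS

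Call a finitely supported environment *matched* if the function
$$\kappa(\theta)=\frac1{w(\tau)}\log\sum_v\nu_\tau(v)\,e^{\theta w(\tau)v},\qquad\theta\in\mathbb R,\tag{2}$$
does not depend on $\tau$. This says that the $\nu_\tau$ belong to one exponential dispersion model [14], with the importance weights acting as precisions.

Tilt such an environment by multiplying $\nu_\tau(v)$ by $e^{w(\tau)(\theta v-\kappa(\theta))}$. All actions then have mean $\kappa'(\theta)$, so NIS has $V_{\rm path}=0$. The variances are $\kappa''(\theta)/w(\tau)$, and the likelihood is proportional to $e^{W(\theta\delta-\kappa(\theta))}$. Thus NIS is the maximum likelihood estimator of $J$ in this family.

Letting $\theta\to\pm\infty$ in (2) shows that all the $\nu_\tau$ have the same smallest value $a$ and the same largest value $b$. We call $[a,b]$ the *range* of the matched environment. A *gap* of a finite set $R$ is a pair of consecutive elements. It is *covered* if both lie in the range of one matched environment on $R$.

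### 2.2 Admissibility of NIS

#### 2.2.1 Finite sets of rewards

**Theorem 1 (Covering criterion).** *Let $R$ be finite.*

*i) If every gap is covered, NIS is admissible on $R$ for every $N$.*

*ii) Otherwise, NIS is dominated on $R$ for every $N\ge6$.*

The proofs are in Appendices A and B. The idea is that NIS makes no error when all rewards equal one constant, so a competitor must agree with it there. A tilted matched family joins two constant environments and leaves no room for improvement along the way. Part i) chains these families across $R$. If some gap cannot be crossed, a correction computed from six observations improves on NIS whenever rewards can fall on both sides of it.

#### 2.2.2 Rating scales

**Theorem 2 (Divisibility criterion).** *Let $R=\{0,1,\dots,m\}$. If the weights $w(\tau)$ are proportional to divisors of one integer $d\in\{1,\dots,m\}$, every gap is covered. Otherwise no gap is covered. Hence, for $N\ge6$, this condition is necessary and sufficient for NIS to be admissible.*

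*Proof.* Suppose that $w(\tau)=\lambda n_\tau$, with each $n_\tau$ dividing $d$. For $a\in\{0,\dots,m-d\}$, let $\nu_\tau$ be the law of $a+(d/n_\tau)\,\mathrm{Bin}(n_\tau,1/2)$. Then (2) equals $\theta a+\lambda^{-1}\log\frac{1+e^{\theta\lambda d}}2$ for every $\tau$. The ranges $[a,a+d]$ cover all gaps.

Conversely, take a matched environment with range $[a,a+d]$, where $d\ge1$, and translate it so that $a=0$. The generating function $G_\tau$ of $\nu_\tau$ is a polynomial of degree $d$ with $G_\tau(0)>0$. Expand $\log G_\tau(u)=\sum_j c_{\tau,j}u^j$ near $0$, and let $S_\tau$ be the nonempty set of $j\ge1$ with $c_{\tau,j}\neq0$. For $\theta$ near $-\infty$,
$$\kappa(\theta)=\frac1{w(\tau)}\sum_j c_{\tau,j}\,e^{\theta w(\tau)j}.$$
Such an expansion is unique, so the set $w(\tau)S_\tau$ does not depend on $\tau$. Neither does the additive group it generates. Therefore $w(\tau)d_\tau$ is constant, where $d_\tau=\gcd S_\tau$. Since $G_\tau$ is a polynomial in $u^{d_\tau}$, the integer $d_\tau$ divides $d$. The weights are thus proportional to the divisors $d/d_\tau$. ∎

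On a five-point scale, NIS is therefore admissible exactly when the weights can be rescaled to lie in $\{1,2,4\}$ or in $\{1,3\}$. Take for instance two actions logged uniformly. NIS is admissible for the targets $(\frac13,\frac23)$, $(\frac14,\frac34)$ and $(\frac15,\frac45)$. For the target $(\frac25,\frac35)$, it is dominated on a five-point scale and admissible on a seven-point scale.

**Lemma 3 (Irrational weights).** *If two weights have an irrational ratio, no gap of any finite set is covered.*

*Proof.* Take a matched environment with $a<b$, and let $M_\tau(\theta)$ be the sum in (2). This entire function has exponential type and is not of the form $e^{\alpha\theta+\beta}$. By Hadamard's factorization theorem, it has a complex zero. The meromorphic function $M_\tau'/(w(\tau)M_\tau)$ does not depend on $\tau$. Its residue at that zero is positive and equals $k_\tau/w(\tau)$ for an integer $k_\tau$. All ratios of weights are therefore rational. ∎

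In these cases the improvement can be of first order. As $N\to\infty$, $N\cdot\mathrm{MSE}$ tends to $\sigma^2_{\rm int}+\sigma^2_{\rm path}$ for NIS and to $\sigma^2_{\rm int}$ for EA, where
$$\sigma^2_{\rm int}=\sum_\tau\pi(\tau)w(\tau)^2V_r(\tau),\qquad\sigma^2_{\rm path}=\sum_\tau\pi(\tau)w(\tau)^2(\bar r(\tau)-J)^2.$$

**Theorem 4 (Removing the path variance).** *Let $R$ be finite with no covered gap. There are estimators $\widehat J_N$ that dominate NIS for every $N\ge6$ and satisfy $N\cdot\mathrm{MSE}(\widehat J_N)\to\sigma^2_{\rm int}$ in every environment on $R$.*

The proof is in Appendix C.

#### 2.2.3 Intervals of rewards

**Theorem 5 (NIS is admissible on intervals).** *If $R$ is an interval, bounded or not, NIS is admissible on $R$ for all weights and every $N$. More precisely, any estimator that differs from NIS on some data set has a strictly larger MSE in some finitely supported environment.*

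Thus, for rewards in $[0,1]$, no estimator computed from the data can turn the asymptotic improvements of [4, 5, 6] into domination, however large $N$ is.

When the weights have rational ratios, the theorem follows from Theorem 1, by adding binomial supports to any given finite set. When they do not, Lemma 3 shows that every finite subproblem gives the opposite answer. The proof in Appendix D builds environments that are matched up to an exponentially small error. It then tests the competitor on an almost most likely data set among those where it differs from NIS.

### 2.3 Comparison with BIS and EA

The other two estimators behave more simply. The table shows which estimators are admissible when $\pi_{\rm test}\ne\pi$ and $N\ge6$.

| Rewards | BIS | NIS | EA |
|---|---|---|---|
| $\mathbb R$ or $[0,\infty)$ | yes | yes | yes |
| $[0,1]$ | no | yes | yes |
| $\{0,\dots,m\}$ | no | iff the weights are proportional to divisors of some $d\le m$ | yes |

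On the bounded sets, BIS can exceed $\max R$ and is dominated by its truncation. Its entry in the first row is a special case of Theorem 6 below. The last column follows from the standard argument of [10, 11], recalled in Appendix E.

## 3 Data logged by multiple policies

Now let $\tau_i\sim\pi_i$, where $\pi_1,\dots,\pi_N$ are fixed in advance and have full support. Put $\bar\pi=\frac1N\sum_i\pi_i$ and $w=\pi_{\rm test}/\bar\pi$. With these weights, the formulas for BIS and NIS define FIS and its normalized version NFIS.

### 3.1 Admissibility of the fused estimators

**Theorem 6 (FIS and NFIS).** *Theorems 1, 2 and 5 hold for NFIS. Moreover, FIS is admissible on $\mathbb R$ and on $[0,\infty)$.*

The first claim is in the spirit of Scott's result [15] that admissibility in survey sampling depends only on the support of the design.

*Proof.* Appendices A and D use only that the weights are positive and that every action sequence has a positive probability that does not depend on the environment. They apply unchanged.

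For Theorem 1 ii), take the function $h$ of Appendix B for the policy $\bar\pi$, and set
$$g=-\varepsilon\,Wh\prod_i\frac{\bar\pi(\tau_i)}{\pi_i(\tau_i)}.$$
The linear term of (1) is the same as for $-\varepsilon Wh$ under $\bar\pi$, and the quadratic term changes by at most a constant factor. By (3), a small $\varepsilon>0$ gives domination.

Finally, the change of rewards $z=w(\tau)r$ is a bijection of the environments on $\mathbb R$, and of those on $[0,\infty)$. It turns $J$ into $\sum_\tau\bar\pi(\tau)\mathbb E[z\mid\tau]$ and FIS into the plain average of the $z_i$. This is NFIS for the target $\bar\pi$, which is admissible. ∎

### 3.2 Trading bias for variance

Nedelec et al. [1] ask for a better multi-policy estimator that trades bias for variance. If better means dominating, Theorem 6 shows that there is none for FIS on $\mathbb R$ or $[0,\infty)$, and none for NFIS on any interval.

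They also state that their *Optimal Unbiased Importance Sampling* estimator (OUIS) dominates FIS. That calculation optimizes one action at a time and leaves out the covariances between actions, and the statement fails in general. Take $\pi_1=(\frac12,\frac12)$, $\pi_2=(\frac14,\frac34)$, $\pi_{\rm test}=\bar\pi$, and all rewards equal to $1$. Then FIS is exact. The first sample contributes $\frac9{16}$ or $\frac5{16}$ to OUIS, which therefore has positive variance.

## 4 Conclusion

NIS has a regime of its own, in which the importance weights are also the precisions of the rewards. Whether NIS can be dominated depends on whether the set of rewards has room for this regime. Intervals always do, at least approximately, while rating scales do so only under a divisibility condition.

Our dominating estimators prove existence and are not tuned for practice, since their constants come from compactness arguments. We have not classified $N\le5$ when a gap is uncovered. Zero weights and infinite action sets are also outside our results.

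## A Proof: NIS is admissible when every gap is covered

Suppose that (1) is nonpositive in every environment and that the finite set $G=\{D:g(D)\ne0\}$ is nonempty. A *cost* is a function $\phi:\mathcal T\times R\to[0,\infty)$, extended to data sets by $\phi(D)=\sum_i\phi(o_i)$.

**Lemma 7 (One matched environment).** *Let $\nu$ be matched with range $[a,b]$, and let $\phi$ vanish on rewards in $[a,b]$. Then some minimizer $D$ of $\phi$ over $G$ has $\delta(D)\notin[a,b]$.*

*Proof.* Add $\gamma>0$ to the cost of each pair $(\tau,v)$ with $\nu_\tau(v)=0$, and call the new cost $\phi'$. For small $\gamma$, the set $G'$ of minimizers of $\phi'$ over $G$ consists of minimizers of $\phi$.

Consider the environment in which the probability of $v$ under action $\tau$ is proportional to
$$e^{\theta w(\tau)v}\nu_\tau(v)\ \text{ if }\nu_\tau(v)>0,\qquad e^{\theta w(\tau)v}\varepsilon^{\phi'(\tau,v)}\ \text{ otherwise.}$$
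Divide (1) by $\varepsilon^{\min_G\phi'}$ and let $\varepsilon\to0$. For every $\theta$, we obtain
$$\sum_{D\in G'}p_\theta(D)\big[2g(D)(\delta(D)-\kappa'(\theta))+g(D)^2\big]\le0,$$
where $p_\theta(D)=C_D\,e^{W(D)(\theta\delta(D)-\kappa(\theta))}$ and $C_D>0$. With $B(\theta)=\sum_{G'}g\,p_\theta/W$, this reads
$$2B'(\theta)+\sum_{G'}g^2p_\theta\le0.$$

Assume that $\delta(D)\in[a,b]$ for all $D\in G'$. Since $\kappa(\theta)\ge\max(\theta a,\theta b)-C$, each $p_\theta(D)$ is bounded in $\theta$. By Cauchy–Schwarz, $B'\le-cB^2$ on $\mathbb R$ for some $c>0$.

As in [16], this forces $B\equiv0$. Indeed, if $B(\theta_0)<0$, then $1/B$ stays negative after $\theta_0$ while its derivative is at least $c$, which is impossible. The case $B(\theta_0)>0$ is the same with $\theta$ decreasing. Hence $\sum_{G'}g^2p_\theta\le0$, a contradiction. ∎

Call $b\in R$ *reached* if, for every cost vanishing on rewards at most $b$, some minimizer over $G$ has $\delta>b$. A range covering the first gap has the form $[\min R,b]$, and Lemma 7 shows that this $b$ is reached.

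Suppose that $b<\max R$ is reached. Let $[a',b']$ be a range covering the gap just above $b$, so that $a'\le b<b'$. We show that $b'$ is reached. Let $\phi$ vanish on rewards at most $b'$, let $G_0$ be its set of minimizers over $G$, and put
$$X(D)=\sum_i w_i(r_i-b)_+,\qquad Y(D)=\sum_i w_i(a'-r_i)_+.$$

Apply the hypothesis on $b$ to the cost $\phi+\gamma X$, with $\gamma$ small. It gives a minimizer $D_1$ of $X$ over $G_0$ with $\delta(D_1)>b$. This inequality says that $X(D_1)$ exceeds $\sum_iw_i(b-r_i)_+$, so $X(D_1)>Y(D_1)$.

Next apply Lemma 7 to $[a',b']$ and the cost $\phi+\gamma Y$. It gives a minimizer $D_2$ of $Y$ over $G_0$ with $\delta(D_2)\notin[a',b']$. Then
$$Y(D_2)\le Y(D_1)<X(D_1)\le X(D_2)\le\sum_{i}w_i(r_i-a')_+,$$
where the last sum is evaluated on $D_2$. Hence $\delta(D_2)>a'$, and so $\delta(D_2)>b'$.

By induction, $\max R$ is reached. This is absurd because $\delta\le\max R$. Thus $g\equiv0$, which proves Theorem 1 i). ∎

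## B Proof: NIS is dominated when a gap is uncovered

For a function $u$ of the data, define
$$Lu=\mathbb E\Big[u\sum_iw_i(r_i-J)\Big]=\mathbb E[uW(\delta-J)].$$
Both $\mathbb Eu$ and $Lu$ are continuous on the compact set of environments on $R$. Since $\mathbb E[w_i(r_i-J)]=0$, observations on which $u$ does not depend contribute nothing to $Lu$. Writing $u\otimes u'$ for a product evaluated on disjoint observations, we have
$$L(u\otimes u')=Lu\cdot\mathbb Eu'+\mathbb Eu\cdot Lu'.$$

The uncovered gap splits $R$ into a lower and an upper part. Let $\mathbf 1_-$ and $\mathbf 1_+$ be their indicators on one observation, and put $q_\pm=\mathbb E\mathbf 1_\pm$. We construct a function $h$ of six observations such that, in every environment,
$$Lh\ge c\,q_-q_+,\qquad\mathbb Eh^2\le C\,q_-q_+,\tag{3}$$
with constants $c,C>0$.

**Reduction.** Let $p_\pm$ be the probabilities of the two parts under $\pi_{\rm test}$, and $m_\pm$ the corresponding conditional mean rewards. Then
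$$L\mathbf 1_+=-L\mathbf 1_-=p_-p_+(m_+-m_-),$$
read as $0$ if $p_-p_+=0$. The ratios $p_\pm/q_\pm$ lie between $\min w$ and $\max w$. The difference $m_+-m_-$ lies between the length of the gap and the diameter of $R$. So $L\mathbf 1_+=s\,q_-q_+$ for some $s$ in a fixed compact interval $S\subset(0,\infty)$.

Take $h=\mathbf 1_-\otimes\mathbf 1_+\otimes u$, where $u$ is a function of four observations. The second bound of (3) holds automatically, and
$$Lh=q_-q_+F_u(\nu,s),\qquad F_u(\nu,s):=Lu+s(q_--q_+)\mathbb Eu.$$
By compactness, it suffices to find $u$ with $F_u(\nu,s)>0$ for all $\nu$ and all $s\in S$.

**Equations for matched environments.** For each pair of actions and each $k\ge0$, set
$$f_k^{\tau,\tau'}(o_1,o_2)=\mathbf 1\{\tau_1=\tau,\tau_2=\tau'\}\,(r_1-r_2)(w_1r_1+w_2r_2)^k.$$
Dropping the superscripts, we have
$$Lf_k=\mathbb Ef_{k+1}-(w(\tau)+w(\tau'))\,J\,\mathbb Ef_k.\tag{4}$$
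Let $\mathcal M_k$ be the compact set of environments with $\mathbb Ef_j^{\tau,\tau'}=0$ for all pairs and all $j<k$. Thus $\mathcal M_0$ contains every environment, and $\mathcal M_1$ consists of those in which all actions have the same mean.

Put $n=|R|^2$. For a fixed pair of actions, $w(\tau)v+w(\tau')v'$ takes at most $n$ values. Vandermonde matrices are invertible, so every $\nu\in\mathcal M_n$ satisfies
$$\sum_{v,v'}(v-v')\,e^{\theta(w(\tau)v+w(\tau')v')}\nu_\tau(v)\nu_{\tau'}(v')=0\quad\text{for all }\theta.$$
This says that the functions (2) have the same derivative. They all vanish at $0$, so $\nu$ is matched. As the gap is uncovered, $q_-q_+=0$ on $\mathcal M_n$. The choice $u=\mathbf 1_--\mathbf 1_+$ therefore gives $F_u=s>0$ on $\mathcal M_n\times S$.

**Extension to all environments.** We add a hierarchy of cross terms, a device borrowed from hypocoercivity [17]. Define
$$u_0=\sum_\tau\big(\mathbf 1\{\tau_1=\tau\}-\pi(\tau)\big)\Big(\frac{\mathbf 1\{\tau_2=\tau\}}{\pi(\tau)}-w_2\Big)r_2,\qquad u_k=\sum_{\tau,\tau'}f_{k-1}^{\tau,\tau'}\otimes f_k^{\tau,\tau'}\quad(k\ge1).$$
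Each uses at most four observations. On $\mathcal M_k$ we have $\mathbb Eu_k=0$, and the product rule and (4) give
$$Lu_0=\sum_\tau\pi_{\rm test}(\tau)(\bar r(\tau)-J)^2,\qquad Lu_k=\sum_{\tau,\tau'}\big(\mathbb Ef_k^{\tau,\tau'}\big)^2\quad(k\ge1).$$
So, on $\mathcal M_k\times S$, the function $F_{u_k}=Lu_k$ is nonnegative and vanishes only on $\mathcal M_{k+1}\times S$.

Suppose that $F_u>0$ on $\mathcal M_{k+1}\times S$. The part of $\mathcal M_k\times S$ where $F_u\le0$ is compact, and $F_{u_k}$ is bounded away from zero there. Hence $F_{u+\lambda u_k}>0$ on $\mathcal M_k\times S$ for large $\lambda$. Descending from $k=n-1$ to $k=0$ proves (3).

**The estimator.** Take $g=-\varepsilon Wh(o_1,\dots,o_6)$. Since $W\le N\max w$, the difference (1) is at most
$$\big(-2c\varepsilon+C\varepsilon^2N^2(\max w)^2\big)\,q_-q_+.$$
For $\varepsilon=c/(CN^2(\max w)^2)$, this equals $-c'q_-q_+/N^2$ with $c'>0$. This proves Theorem 1 ii). ∎

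## C Proof: Removing the path variance

Constants in this section depend neither on $N$ nor on the environment. Let $\Xi$ be the sum of $q_-q_+$ over all gaps. Summing the functions $h$ of Appendix B gives (3) with $\Xi$ in place of $q_-q_+$. We obtain an estimator $\delta_1$ with
$$|\delta_1-\delta|\le C/N,\qquad\mathrm{MSE}(\delta_1)\le\mathrm{MSE}(\delta)-c\,\Xi/N^2.\tag{5}$$
We use this margin to pay for a preliminary test.

We need the expansions
$$\delta-J=\frac1N\sum_iw_i(r_i-J)+O_{L^2}(N^{-1}),\qquad\widehat J_{\rm EA}-J=\frac1N\sum_iw_i(r_i-\bar r(\tau_i))+O_{L^2}(N^{-1}).\tag{6}$$
For NIS, the remainder is a product of two centered averages of bounded variables, divided by $W/N\ge\min w$. Fourth moments give the bound. For EA, the same argument applies to each action on the event that its count is at least $N\pi(\tau)/2$. The complement of this event has exponentially small probability.

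Let $n=\lfloor N^{1/4}\rfloor$ and $\eta=n^{-1/4}$. Estimate each $\bar r(\tau)$ by $\sum_{i\le n}r_i\mathbf 1\{\tau_i=\tau\}/(n\pi(\tau))$. Substitute these estimates into $\sigma^2_{\rm path}$, viewed as a quadratic function of the means. Let $A$ be the event that the result is at least $\eta$ and that $r_1,\dots,r_n$ are not all equal. Define $\widehat J_N$ as EA computed on the last $N-n$ observations if $A$ holds, and as $\delta_1$ otherwise.

The estimator $\delta_1$ differs by $O(n/N)$ from NIS computed on the last $N-n$ observations. By (6), given the first $n$ observations, the two candidates have conditional MSEs
$$\frac{\sigma^2_{\rm int}}N+O(N^{-5/4})\qquad\text{and}\qquad\frac{\sigma^2_{\rm int}+\sigma^2_{\rm path}}N+O(N^{-5/4}).\tag{7}$$
Therefore
$$\mathrm{MSE}(\widehat J_N)-\mathrm{MSE}(\delta_1)\le\mathbb P(A)\big(-\sigma^2_{\rm path}/N+CN^{-5/4}\big).$$

If $\sigma^2_{\rm path}\ge\eta/2$, the right side is nonpositive for large $N$. Otherwise, $A$ requires an error of at least $c\eta$ in an estimated mean, and a pair $i,j\le n$ with $r_i\ne r_j$. For each pair, $\mathbb P(r_i\neq r_j)\le2\Xi$. Condition on $o_i,o_j$ and apply Hoeffding's inequality to the other $n-2$ observations. A union bound gives
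$$\mathbb P(A)\le Cn^2e^{-c\sqrt n}\,\Xi,$$
which is absorbed by the margin in (5). So $\widehat J_N$ dominates NIS for all $N$ above a threshold that does not depend on the environment. Below this threshold, we use $\delta_1$.

Finally, fix an environment. If $\sigma^2_{\rm path}>0$, then $\mathbb P(A)\to1$. If $\sigma^2_{\rm path}=0$, the leading terms in (7) agree. In both cases $N\cdot\mathrm{MSE}(\widehat J_N)\to\sigma^2_{\rm int}$. ∎

## D Proof: NIS is admissible on intervals

Suppose that (1) is nonpositive in every finitely supported environment and that $g\not\equiv0$. NIS is exact in constant environments, so $g$ vanishes whenever all observed rewards are equal. After restricting to a compact subinterval and rescaling, we may assume that $R=[0,1]$ and that $G=\{D:g(D)\ne0\}$ is nonempty.

Let $H$ be the binary entropy and $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence. Define
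$$I(D)=\min_{p\in[0,1]}\sum_iw_i\,\mathrm{kl}(r_i,p),\qquad I_*=\inf_GI,\qquad\gamma=\frac{\min w}{50}.$$
The minimum is attained at $p=\delta(D)$. Fix $D^*\in G$ with $I(D^*)<I_*+\gamma$.

Below, $t$ is a large parameter, $T_\tau=tw(\tau)$, $p=e^\theta/(1+e^\theta)$ and $q=1-p$. Constants $C$ may depend on $D^*$, $N$ and the policies, but not on $t$ or $\theta$.

**Lemma 8 (Almost matched environments).** *For large $t$, there are finitely supported positive measures $\rho_\tau$ on $[0,1]$ such that, writing $T=T_\tau$ and*
$$F_\tau=\sum_r\rho_\tau(r)\,p^{Tr}q^{T(1-r)},\qquad\nu^\theta_\tau(r)=\frac{\rho_\tau(r)\,p^{Tr}q^{T(1-r)}}{F_\tau},$$
*the following hold for all $\theta$.*

*a) The support of $\rho_\tau$ has at most $t^C$ points and lies in $\{0,1\}\cup[1/T,1-1/T]$. Also $1/2\le F_\tau\le C$.*

*b) The means of the $\nu^\theta_\tau$ differ by at most $e^{-\gamma t}$.*

*c) Every observation $(\tau,r)$ of $D^*$ satisfies $\rho_\tau(r)\ge t^{-C}e^{TH(r)}$.*

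*Proof.* Call a *form of degree $T$* a finite sum of terms $p^yq^{T-y}$ with nonnegative coefficients, in which every exponent is $0$ or at least $1$. Products of forms are forms. Multiplying by $p+q$ raises the degree without changing the value. We build $F_\tau$ as a form of degree $T$, and read off $\rho_\tau(r)$ as the coefficient of $p^{Tr}q^{T(1-r)}$. Let $l=\lfloor T/6\rfloor$ and $\beta=T-\lfloor T\rfloor$.

The first factor accounts for the fractional degree $\beta$. Split $(p+q)^l=A_0+A_1$, where $A_0$ collects the terms whose exponent of $p$ is at most $l/2$. Write $(1-x)^{-\beta}=\sum_ic_ix^i$, so that $1=c_0\ge c_1\ge\dots\ge0$. Set
$$U=A_0\,q^\beta\sum_{i\le l}c_ip^i(p+q)^{l-i}+A_1\,p^\beta\sum_{i\le l}c_iq^i(p+q)^{l-i}.$$
This is a form of degree $2l+\beta$, because $q$ divides $A_0$ and $p$ divides $A_1$. Monotonicity of the $c_i$ gives $q^\beta\sum_{i>l}c_ip^i\le p^{l}$. Moreover $A_0\le(4q)^{l/2}$ and $4qp^2\le16/27$. With the symmetric bounds for $A_1$, we get
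$$0\le1-U\le2(16/27)^{l/2}.$$

The second factor places atoms at the rewards of $D^*$. For each observation $(\tau,r)$ of $D^*$ with $0<r<1$, put $j=\lfloor Tr\rfloor-2$ and record the two numbers $Tr-j$ and $Tr-j-\beta$, using the $T$ and $\beta$ of that action. This gives one set $\mathcal A\subset[1,3]$ of at most $2N$ numbers, shared by all actions. Define
$$\Phi=\sum_{\alpha\in\mathcal A}p^\alpha q^{4-\alpha},\qquad Q=\sum_{i\le l}\frac{(w(\tau)\Phi)^i}{i!}(p+q)^{4(l-i)},\qquad F_\tau=U\,Q\,(p+q)^{\lfloor T\rfloor-6l}.$$
Then $F_\tau$ is a form of degree $T$ with at most $2(T+1)(l+1)^{2N}$ distinct terms. Since $0\le\Phi\le2N$, we have $|Q-e^{w(\tau)\Phi}|\le C^l/l!$. Hence, uniformly in $\theta$,
$$\log F_\tau=w(\tau)\Phi+O\big((16/27)^{l/2}\big).\tag{8}$$
This proves a).

For b), let
$$K_\tau(\theta)=\frac1T\log\sum_r\rho_\tau(r)e^{\theta Tr}=\frac1T\log F_\tau-\log q.$$
The mean of $\nu_\tau^\theta$ is $K_\tau'$, and $0\le K_\tau''\le T/4$. Since $w(\tau)/T=1/t$ for every action, the main terms of (8) cancel in the difference $f=K_\tau-K_{\tau'}$. So $\|f\|_\infty\le C(16/27)^{t\min w/12}$. Landau's inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ gives
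$$\|f'\|_\infty\le C\sqrt t\,(16/27)^{t\min w/24}.$$
This is at most $e^{-\gamma t}$ for large $t$, because $\log(27/16)/24>1/50$.

For c), the coefficients of $p^T$ and $q^T$ are at least $1$, which settles $r\in\{0,1\}$. Otherwise, put $n=\lfloor T\rfloor-4$, and keep only the terms $i=0$ of $U$ and $i=1$ of $Q$. Coefficient by coefficient, $F_\tau$ is at least
$$w(\tau)\,\Phi\cdot(A_0q^\beta+A_1p^\beta)(p+q)^{n-l}.$$
In the product following $\Phi$, one of $p^jq^{n-j+\beta}$ and $p^{j+\beta}q^{n-j}$ has coefficient at least $\frac12\binom nj$. By the choice of $\mathcal A$, a term of $\Phi$ moves its exponent of $p$ to $Tr$. Finally, $n=T+O(1)$ and $j=Tr+O(1)$, so Stirling's formula gives $\binom nj\ge t^{-C}e^{TH(r)}$. ∎

Let $P_\theta$ be the law of the data in the environment $\nu^\theta$, and let $\bar r_\theta$ and $J_\theta$ be its means and its value. By b),
$$\partial_\theta\log P_\theta(D)=t\sum_iw_i\big(r_i-\bar r_\theta(\tau_i)\big)=tW\big(\delta-J_\theta+e_\theta(D)\big),\qquad|e_\theta(D)|\le e^{-\gamma t}.$$
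Insert this into (1), and use $2e^{-\gamma t}|g|\le g^2/2+2e^{-2\gamma t}$ on $G$. With $B(\theta)=\mathbb E_\theta[g/W]$, which is a finite sum, we obtain
$$\tfrac12\mathbb E_\theta g^2\le-\tfrac2tB'(\theta)+2e^{-2\gamma t}P_\theta(G).\tag{9}$$

Evaluating $F_\tau\le C$ at $p=r$, or in the limit when $r\in\{0,1\}$, gives $\rho_\tau(r)\le Ce^{TH(r)}$. For $D\in G$, it follows that
$$P_\theta(D)\le Ce^{-tI_*}\qquad\text{and}\qquad P_\theta(D)\le C^tpq\le C^te^{-|\theta|}.$$
The second bound uses a) and the fact that $D$ contains two different rewards. It shows that $B(\pm\infty)=0$. At most $t^C$ data sets have positive probability. Using the first bound for $|\theta|\le t^2$ and the second elsewhere, we get
$$\int P_\theta(G)\,d\theta\le t^Ce^{-tI_*}.$$

On the other hand, $\delta(D^*)\in(0,1)$. At $p=\delta(D^*)$, c) gives $P_\theta(D^*)\ge t^{-C}e^{-tI(D^*)}$. Since $|\partial_\theta\log P_\theta|\le Ct$, the same bound holds for $\int P_\theta(D^*)\,d\theta$, with a larger $C$. Integrating (9) over $\mathbb R$ now yields
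$$g(D^*)^2\le t^C\,e^{t(I(D^*)-I_*-2\gamma)}\le t^Ce^{-\gamma t}.$$
Letting $t\to\infty$ contradicts $D^*\in G$. This proves Theorem 5. ∎

## E Proof: EA is admissible

Assume that $0\in R$ and that $\widehat J_{\rm EA}+g$ dominates EA. Let $G=\{D:g(D)\neq0\}$. Let $S_\tau(D)$ be the set of rewards observed for $\tau$, or $\{0\}$ if $\tau$ was not sampled. Choose $D\in G$ that minimizes first $\sum_\tau|S_\tau\setminus\{0\}|$ and then $\sum_\tau|S_\tau|$.

In an environment with supports $S_\tau(D)$, minimality implies that every element of $G$ with positive probability has the same sets $S_\tau$. For each such data set, the prior $\prod_\tau\prod_{v\in S_\tau}\nu_\tau(v)^{-1}\,d\nu$ gives a proper product of Dirichlet posteriors, under which the mean of $J$ is $\widehat J_{\rm EA}$. Integrating the difference of MSEs against this prior cancels the linear term and leaves a positive combination of values of $g^2$. This contradicts domination. ∎
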